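\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{framework}[theorem]{Framework}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\bz}{\mathbf z}
\newcommand{\oF}{\overline{\operatorname F}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}

\title[Mean-field control from a finite population]{Learning robust mean-field control from a finite population with hidden common noise}
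\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many agents, and how many observed transitions, are needed to learn the optimal $Q$-function of a discrete-time mean-field control problem to accuracy $\eps$ from a resettable $N$-agent system whose common noise is hidden. States and actions are finite, the reward is known and Lipschitz, the discount factor satisfies a contraction condition, and the uncertainty is a Wasserstein ball of radius in $[0,1/4]$ around the law of the next population state. Propagation of chaos calls for $N\asymp\eps^{-2}$. If the common noise takes a fixed number $K\ge2$ of values and the unknown interaction has smoothness $\alpha\ge1$, we show that the critical population size is of order $\eps^{-1/\alpha}$. Above this size we find the minimax number of transitions up to logarithmic factors. If the interaction is polynomial of degree $d$, then $(d+1)(2K-1)$ agents suffice for every accuracy. For unrestricted common noise the critical size is of order $1/\eps$ whatever the smoothness, and above it the logarithm of the minimax number of transitions is of order $\log(1/\eps)+1/(N\eps^2)$.
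\end{abstract}

\maketitle

\section{Introduction}

Mean-field control (MFC) replaces a large cooperative population by its distribution. When the agents share a common noise, this distribution moves randomly, and the planner faces a Markov decision problem on a space of probability measures \cite{CLT,MP22}. Lauri\`ere, Neufeld and Park \cite{LNP25,LNP26} made this problem robust to errors in the law of the common noise and gave a convergent $Q$-learning algorithm for it.

Their algorithm evaluates transitions of an \emph{infinite} population and observes each common shock. An experiment provides neither. It involves finitely many agents, and the shock shows only through their moves. The usual remedy is propagation of chaos: one treats the $N$-agent system as if it were the limit. On finite state spaces this causes an error of order $N^{-1/2}$, which more data do not remove, so accuracy $\eps$ seems to need $\eps^{-2}$ agents.

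Propagation of chaos, however, measures how much the finite system \emph{resembles} its limit. For learning, what matters is how much it \emph{reveals} about the limit. This article answers the second question.

We first describe the problem; Section~\ref{sec:main} has the details. Let $S$ and $A$ be finite state and action spaces, and put $D:=|S||A|-1$. In one query, the learner assigns states and actions to $N$ agents. A hidden shock is drawn, and the agents move independently according to an unknown kernel that depends on the shock and on their empirical state--action distribution. For an infinite population with state--action distribution $\Lambda$, let $G_\Lambda$ be the law of the next state distribution. The learning target is the solution of
\begin{equation}\label{eq:Q}
Q^*(\Lambda)=\overline r(\Lambda)+\beta\inf_{W_q(G,G_\Lambda)\le m}\int\sup_{\pi}Q^*(\mu\mathbin{\hat\otimes}\pi)\,G(d\mu).
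\end{equation}
The case $m=0$ is ordinary MFC with common noise. We assume that the reward $\overline r$ is known and Lipschitz, that $m\le1/4$, and that $\beta L<1$, where $L$ is the Lipschitz constant of the population dynamics. Let $T^*$ be the minimax number of queries needed to estimate $Q^*$ uniformly to accuracy $\eps$, and let
\[
\varrho:=\frac1{N\eps^2}
\]
be the factor by which $N$ falls short of $\eps^{-2}$. Our main results are as follows, for fixed $S$, $A$ and $K\ge2$.

\begin{center}
\begin{tabular}{llll}
\toprule
Common noise & Interaction & Critical $N$ & $T^*$ above the critical size\\
\midrule
$K$ values & smoothness $\alpha\ge1$ & $\asymp\eps^{-1/\alpha}$ & $\eps^{-2}+\eps^{-D/\alpha}(1+\varrho)^{2K-1}$, up to logarithms\\
$K$ values & degree $d$ & $\le(d+1)(2K-1)$ & $\asymp\eps^{-(4K-2)}$ for fixed $N$\\
arbitrary & either of these & $\asymp\eps^{-1}$ & $\log T^*\asymp\log(1/\eps)+\varrho$\\
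\bottomrule
\end{tabular}
\end{center}

First, Theorem~\ref{thm:smooth} shows that under finite-valued noise, $N$ agents determine the mean-field problem to accuracy of order $N^{-\alpha}$ after polynomially many queries, and to no better order after any number of queries. The value function need only be Lipschitz. There are two difficulties. Most distributions $\Lambda$ cannot be formed by $N$ agents, so one has to interpolate. Moreover, the responses to the $K$ shocks carry no labels, and they may cross or lie much closer together than the sampling noise. We therefore never try to match labels. We show that whenever two groups of responses are separated at $\Lambda$, they are also separated at a nearby $N$-agent configuration, where their probabilities can be measured.

Second, Theorem~\ref{thm:poly} shows that under polynomial interaction a population of fixed size determines the mean-field limit exactly. Its size does not depend on $S$ or $A$. For pairwise contacts and three shock values, ten agents suffice.

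Third, Theorem~\ref{thm:general} gives a law that is uniform in $K$. For $N\ge C/\eps$,
\[
\log T^*\asymp\log(1/\eps)+K\log(1+\varrho/K).
\]
The price of a small population thus passes from polynomial to exponential in $\varrho$ as the noise becomes richer.

The ball in \eqref{eq:Q} measures a shock by its effect on the population, whereas \cite{LNP26} uses a given metric on the shocks. With hidden shocks and unknown dynamics that metric cannot in general be used, because exchanging two equally likely shocks does not change the data. Corollary~\ref{cor:ext} extends our upper bounds to the $Q$-function of \cite{LNP26} when the reference law is known and generic. It also covers non-stationary shocks. All our results concern the number of observations, and we make no claim about running time.

\subsection{Related literature}
$Q$-learning on the lifted space was developed in \cite{CLT,GGWX,LNP26}; see also \cite{CL}. Wasserstein balls around transition laws, as in \eqref{eq:Q}, are used in \cite{NS}. An exponential dependence on the size of the model is known to be necessary for MFC with general Lipschitz interaction \cite{HHK}. Learning from $N$ agents with a bias of order $N^{-1/2}$ is studied, for games, in \cite{YCGH}. Rates of convergence of $N$-agent control problems with common noise are given in \cite{MP23,CDJM,Mu}. For smooth functionals the bias is of order $1/N$ and can be reduced by extrapolation \cite{Gast,CST}. Our value functions do not have this smoothness.

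At one fixed $\Lambda$, our statistical problem is the estimation of a mixing distribution, and we draw on that literature. Groups of $2K-1$ samples identify a $K$-component mixture \cite{Teicher,RSS,VS}. The exponent $4K-2$ is due to \cite{HK,WY}, and the reduction to one-dimensional projections is used in \cite{DWYZ}. Growing group sizes are considered in \cite{WN}. For arbitrary mixtures of binomials, the rates $1/N$ and $(N\log T)^{-1/2}$ were found in \cite{TKV,VKVK}. These are the closest earlier results. The case $d=0$ of Theorem~\ref{thm:poly} and the case $K=\infty$ of Theorem~\ref{thm:general} adapt them to control. Our lower bounds use moment matching for the absolute value, as in \cite{LNS}. The extrapolation exponent $2K-1$ also occurs in super-resolution \cite{BGY}, and consistency for mixtures of nonparametric regressions is studied in \cite{AY}.

To our knowledge, the following are new: the treatment of an unknown interaction with no separation condition, the resulting population thresholds, the joint dependence on $N$ and $\eps$ in Theorem~\ref{thm:smooth}, and the uniformity in $K$ in Theorem~\ref{thm:general}.

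\subsection{Outline of the article}
Section~\ref{sec:main} gives the model, the algorithm and the main theorems. Section~\ref{sec:link} relates the $Q$-function and the $N$-agent observations to the laws $G_\Lambda$. Section~\ref{sec:proof} contains the proofs of the main theorems.

\section{Finite-population learning for robust mean-field control}\label{sec:main}

\subsection{Optimal $Q$-function}
Let $Z:=S\times A$, so that $D=|Z|-1$. For a finite set $X$, let $\overline X\subset\R^X$ be the probability simplex, with the $\ell_1$-norm $\|\cdot\|$. Let $\overline Z_n$ be the set of points of $\overline Z$ whose coordinates are multiples of $1/n$. We write $W_q$ for the $q$-Wasserstein distance between laws on $\overline S$ or on $\R$. For $\mu\in\overline S$ and a kernel $\pi:S\to\overline A$, put $(\mu\mathbin{\hat\otimes}\pi)(s,a):=\mu(s)\pi(a|s)$.

\begin{definition}
A \emph{model} $\M=(E^0,\widehat p,P)$ consists of a probability space $(E^0,\widehat p)$ of shocks and of laws $P(\cdot|z,\Lambda,e^0)\in\overline S$, for $z\in Z$ and $\Lambda\in\overline Z$, measurable in $e^0\in E^0$. Its lifted transition map is
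\[
\oF(\Lambda,e^0):=\sum_{z\in Z}\Lambda(z)P(\cdot|z,\Lambda,e^0),
\]
and $G_\Lambda$ is the law of $\oF(\Lambda,\cdot)$ under $\widehat p$.
\end{definition}

In the notation of \cite{LNP26}, $P(\cdot|s,a,\Lambda,e^0)$ is the law of $\operatorname F(s,a,\Lambda,\cdot,e^0)$ under the idiosyncratic noise.

\begin{assumption}\label{as:main}
We have $|S|\ge2$, $\beta\in(0,1)$, $L>0$, $\beta L<1$, $q\ge1$ and $0\le m\le1/4$. The lifted reward $\overline r:\overline Z\to\R$ is $1$-Lipschitz and known to the learner.
\end{assumption}

\begin{definition}\label{def:classes}
Let $K\in\{2,3,\dots,\infty\}$.
\begin{itemize}
\item[(i)] $\cM_K$ is the class of models with $|E^0|\le K$ for which every map $\oF(\cdot,e^0)$ is $L$-Lipschitz. If $K=\infty$, then $E^0$ is arbitrary.
\item[(ii)] For $\alpha\ge1$ and $B>0$, the class $\cM_K^{\alpha}\subset\cM_K$ is defined by the following condition. For every $e^0$ and $\Lambda$ there is a polynomial map $p$ of degree less than $\alpha$ such that
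\[
\|\oF(\Lambda',e^0)-p(\Lambda')\|\le B\|\Lambda'-\Lambda\|^\alpha\quad\text{for all }\Lambda'\in\overline Z.
\]
\item[(iii)] For an integer $d\ge0$, the class $\cM_{K,d}^{\rm pol}\subset\cM_K$ consists of the models for which every function $P(s'|z,\cdot,e^0)$ is a polynomial of degree at most $d$.
\end{itemize}
\end{definition}

The polynomial condition holds if each agent reacts to $d$ contacts drawn independently from the population. We call a model \emph{constant} if $P$ depends only on the shock. All three classes contain every constant model with at most $K$ shocks. By Lemma~\ref{lem:stab}, equation \eqref{eq:Q} has a unique continuous solution $Q^*=Q^*_\M$ for each $\M\in\cM_K$.

\subsection{Learning algorithm}

\begin{definition}
A \emph{query} is a configuration $\bz=(z^1,\dots,z^N)\in Z^N$. Let $\Lambda\in\overline Z_N$ be its empirical measure. A fresh shock $e^0\sim\widehat p$ is drawn and is not revealed. The learner receives states $s^i\sim P(\cdot|z^i,\Lambda,e^0)$, $i\le N$, which are independent given $e^0$. We write $\E^\M_\bz$ for the corresponding expectation.

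For a class $\cM$, let $T^*(\eps,N;\cM)$ be the least $T$ with the following property, or $\infty$ if there is none. For every $1$-Lipschitz reward, some learner, possibly adaptive and randomized, makes at most $T$ queries and returns $\widehat Q$ such that, for every $\M\in\cM$,
\[
\mathbb P\Big(\sup_{\Lambda\in\overline Z}|\widehat Q(\Lambda)-Q^*_\M(\Lambda)|\le\eps\Big)\ge\frac23 .
\]
\end{definition}

All our upper bounds use one scheme. A \emph{test} is a triple $(\bz,U,\eta)$ consisting of a configuration, a function $U:S^N\to\mathbb C$ with $|U|\le1$, and a tolerance $\eta\in(0,1]$. Two models \emph{agree} on a family $\cU$ of tests if $|\E^\M_\bz U-\E^{\M'}_\bz U|\le\eta$ for all $(\bz,U,\eta)\in\cU$.

\begin{framework}\label{frame}
Fix a class $\cM$ and a finite family $\cU$ of tests.
\begin{itemize}
\item[(i)] Query each configuration $\bz$ that occurs in $\cU$ exactly $T_\bz:=\lceil20\eta_\bz^{-2}\log(24|\cU|)\rceil$ times. Here $\eta_\bz$ is the smallest tolerance attached to $\bz$.
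\item[(ii)] Choose $\M'\in\cM$ such that, for each test, $\E^{\M'}_\bz U$ is within $\eta/2$ of the empirical mean of $U$ at $\bz$. If there is no such model, choose any $\M'\in\cM$.
\item[(iii)] Return $\widehat Q:=Q^*_{\M'}$.
\end{itemize}
\end{framework}

By Hoeffding's inequality for the real and imaginary parts, the true model satisfies the condition in (ii) with probability at least $5/6$. On this event, the true and the fitted model agree on $\cU$. The families $\cU$ are constructed in Section~\ref{sec:proof}. They do not depend on $\overline r$, $m$ or $q$.

\subsection{Main theorems}
Recall that $\varrho=1/(N\eps^2)$.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{as:main} holds. Let $2\le K<\infty$ and $\alpha\ge1$, and put
\[
\Psi:=\eps^{-2}+\eps^{-D/\alpha}(1+\varrho)^{2K-1}.
\]
There are $c,C>0$, depending only on $|S|,|A|,K,\alpha,B,L,\beta$, such that the following hold for $0<\eps\le c$ and $T^*=T^*(\eps,N;\cM_K^\alpha)$.
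\begin{itemize}
\item[(i)] If $N\le c\,\eps^{-1/\alpha}$, then $T^*=\infty$.
\item[(ii)] If $N\ge C\eps^{-1/\alpha}$, then $c\,\Psi\le T^*\le C\,\Psi\log^2(1/\eps)$.
\item[(iii)] If $C\eps^{-1/\alpha}\le N\le\eps^{-2}$ and $D>2\alpha$, then $c\,\Psi\log(1/\eps)\le T^*\le C\,\Psi\log(1/\eps)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:poly}
Suppose that Assumption~\ref{as:main} holds. Let $2\le K<\infty$ and $d\ge0$, and fix $N\ge(d+1)(2K-1)$. There are $c,C>0$, depending only on $K,N,L,\beta$, such that for $0<\eps\le c$,
\[
c\,\eps^{-(4K-2)}\le T^*(\eps,N;\cM^{\rm pol}_{K,d})\le C\,(|S||A|)^{4N}\eps^{-(4K-2)}.
\]
\end{theorem}

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{as:main} holds. Let $2\le K\le\infty$, let $\cM$ be any of the classes in Definition~\ref{def:classes}, and put
\[
\Gamma:=\log(1/\eps)+K\log(1+\varrho/K),
\]
where the last term means $\varrho$ if $K=\infty$. There are $c,C>0$, depending only on $|S|,|A|,L,\beta$, such that the following hold for $0<\eps\le c$.
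\begin{itemize}
\item[(i)] If $N\le\min\{2K-2,\,c/\eps\}$, then $T^*(\eps,N;\cM)=\infty$.
\item[(ii)] If $N\ge C/\eps$, then $c\,\Gamma\le\log T^*(\eps,N;\cM)\le C\,\Gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
The upper bounds hold for every radius $m\ge0$. The lower bounds need some restriction on $m$, since $Q^*$ does not depend on the model when $m\ge2$. By Theorems~\ref{thm:poly} and~\ref{thm:general}\,(i), the smallest population that permits every accuracy in $\cM^{\rm pol}_{K,d}$ lies between $2K-1$ and $(d+1)(2K-1)$. We do not determine it exactly for $d\ge1$.
\end{remark}

\begin{cor}\label{cor:ext}
Under the respective hypotheses, the upper bounds extend as follows.
\begin{itemize}
\item[(i)] They hold if the hidden shocks form an arbitrary sequence in $E^0$, fixed in advance, and $\widehat p$ is the empirical law of this sequence.
\item[(ii)] Let $E^0$ be a known finite subset of a Euclidean space. Let $\widehat p$ be known, and suppose that
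\[
\gamma:=\min\{|\widehat p(I)-\widehat p(I')|:I,I'\subset E^0,\ I\ne I'\}>0.
\]
Then they hold, with constants that also depend on $\gamma$, for the $Q$-function of \cite{LNP26}. That function solves \eqref{eq:Q} with $G$ ranging over the images under $\oF(\Lambda,\cdot)$ of a Wasserstein ball around $\widehat p$ on $E^0$.
\item[(iii)] If all transition probabilities are at least $p_0>0$, then in Theorem~\ref{thm:poly} one trajectory of length $C\eps^{-(4K-2)}$ suffices, without resets. Here $C$ also depends on $p_0,|S|,|A|$.
\end{itemize}
\end{cor}

\section{From finite populations to $Q$-functions}\label{sec:link}

\subsection{Stability and a solvable family}
Put $v_Q(\mu):=\sup_\pi Q(\mu\mathbin{\hat\otimes}\pi)$ and
\[
\Phi(v,G):=\inf_{W_q(\widetilde G,G)\le m}\int v\,d\widetilde G,\qquad
\dist(\M,\M'):=\sup_{\Lambda\in\overline Z}W_1(G_\Lambda,G'_\Lambda).
\]

\begin{lemma}\label{lem:stab}
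For $\M\in\cM_K$, equation \eqref{eq:Q} has a unique continuous solution. For $\M,\M'\in\cM_K$,
\[
\|Q^*_\M-Q^*_{\M'}\|_\infty\le\frac{\beta}{(1-\beta)(1-\beta L)}\dist(\M,\M').
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Phi}
|\Phi(v,G)-\Phi(v,G')|\le\operatorname{Lip}(v)\,W_1(G,G').
\end{equation}
Let $W_q(\widetilde G,G)\le m$. Glue optimal couplings to obtain $\widetilde X,X,X'$ with laws $\widetilde G,G,G'$, such that $\E\|\widetilde X-X\|^q\le m^q$ and $\E\|X-X'\|=W_1(G,G')$. Let $\widetilde X'$ be the point of the segment from $\widetilde X$ to $X'$ at distance $\min\{\|X-X'\|,\|\widetilde X-X'\|\}$ from $\widetilde X$. Then
\[
\|\widetilde X'-X'\|\le\|\widetilde X-X\|,\qquad\|\widetilde X'-\widetilde X\|\le\|X-X'\|.
\]
The first inequality makes the law of $\widetilde X'$ admissible for $\Phi(v,G')$. The second then gives \eqref{eq:Phi}, by symmetry in $G$ and $G'$.

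Now $\operatorname{Lip}(v_Q)\le\operatorname{Lip}(Q)$ and $W_1(G_\Lambda,G_{\Lambda'})\le L\|\Lambda-\Lambda'\|$. So the right side of \eqref{eq:Q} preserves the closed set of $L^*$-Lipschitz functions, where $L^*:=1/(1-\beta L)$. It also contracts the uniform distance between continuous functions by the factor $\beta$. This gives existence and uniqueness. Finally, by \eqref{eq:Phi},
\[
\|Q^*_\M-Q^*_{\M'}\|_\infty\le\beta L^*\dist(\M,\M')+\beta\|Q^*_\M-Q^*_{\M'}\|_\infty.\qedhere
\]
\end{proof}

For each upper bound it therefore suffices to find tests such that agreement implies $\dist(\M,\M')\le C\eps$. Dividing $\eps$ by a constant changes $\Psi$ and $\Gamma$ only by constant factors.

The lower bounds use the following family. Fix two states $s_+\ne s_-$ and put $y(\mu):=\mu(s_+)-\mu(s_-)$. Define $y(\Lambda)$ through the state marginal, and let $O:=\{\Lambda\in\overline Z:y(\Lambda)>3/4\}$. Consider
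\begin{equation}\label{eq:family}
P(s_\pm|z,\Lambda,e^0)=\tfrac12\big(1\pm Y_\Lambda(e^0)\big),\qquad
\overline r(\Lambda)=-\min\{|y(\Lambda)-t|,\tfrac12\}.
\end{equation}

\begin{lemma}\label{lem:explicit}
Suppose that the model \eqref{eq:family} lies in $\cM_K$, that $|t|\le1/16$ and $|Y_\Lambda|\le1/16$, and that $Y_\Lambda$ equals a fixed variable $Y_\circ$ for $\Lambda\notin O$. Then
\[
Q^*(\Lambda)=\overline r(\Lambda)+\beta\big(w-\E|Y_\Lambda-t|-m\big),\qquad
w:=-\frac{\beta}{1-\beta}\big(\E|Y_\circ-t|+m\big).
\]
\end{lemma}

\begin{proof}
Call the right side $Q$. Outside $O$ we have $Q=\overline r+w$. On $O$ we have $Q\ge\overline r+w-1/8\ge w-|y-t|$. Hence $v_Q\ge w-|y-t|$ everywhere, with equality where $|y-t|\le1/2$. Since $y$ is $1$-Lipschitz and $W_1\le W_q$,
\[
\Phi(v_Q,G_\Lambda)\ge w-\E|Y_\Lambda-t|-m.
\]
The law $G_\Lambda$ lives on the edge joining $\delta_{s_-}$ to $\delta_{s_+}$, on which $y$ is an isometry. Move each point along this edge by the distance $m$, away from $\{y=t\}$. The new points satisfy $|y-t|\le1/8+m\le1/2$, so equality is attained. Thus $Q$ solves \eqref{eq:Q}.
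\end{proof}

\begin{remark}
Take $Y_\Lambda=0$ and $t=m=0$. In the $N$-agent system, the next value of $y$ is an average of $N$ fair signs. Its $Q$-function therefore differs from $Q^*$ by a quantity of order $N^{-1/2}$. So in every class of Definition~\ref{def:classes}, treating the finite system as the limit does require $N\gtrsim\eps^{-2}$.
\end{remark}

\subsection{Statistics of the $N$-agent system}
For a configuration with empirical measure $\Lambda$, let $n_z:=N\Lambda(z)$. The first lemma removes the idiosyncratic noise from the characteristic function of $G_\Lambda$, up to any prescribed power of $1/N$.

\begin{lemma}\label{lem:char}
Let $n_0\ge1$, and let $\bz$ satisfy $n_z\ge n_0$ for all $z\in Z$. For $\theta\in[-1,1]^S$ and $|\xi|\le\sqrt N/10$, there is $U:S^N\to\mathbb C$ with $|U|\le\ee^{|Z|/2}$ such that, for every model,
\[
\Big|\E^\M_\bz U-\int\ee^{\ii\xi\langle\theta,\mu\rangle}G_\Lambda(d\mu)\Big|\le CN^{-n_0/2}.
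\]
The constant $C$ depends only on $n_0$ and $|Z|$.
\end{lemma}

\begin{proof}
Fix $z$ and write $n=n_z$. Let $b_1,\dots,b_n$ be the values of $\theta$ at the next states of the agents placed at $z$. Given the shock, they are independent with mean $p_z:=\langle\theta,P(\cdot|z,\Lambda,e^0)\rangle$. Put $u:=\xi n/N$ and $\lambda:=\frac n{10}\sqrt{n/N}$, so that $|u|\le\lambda/\sqrt n$. Define
\[
U_z:=\sum_{j=0}^n\ee^{-\lambda}\frac{\lambda^j}{j!}\prod_{l=1}^j\Big(1+\frac{\ii ub_l}{\lambda}\Big).
\]
Then $|U_z|\le(1+1/n)^{n/2}\le\sqrt\ee$. The conditional mean of $U_z$ is $\ee^{-\lambda}\sum_{j\le n}(\lambda+\ii up_z)^j/j!$. It differs from $\ee^{\ii up_z}$ by at most
\[
\sum_{j>n}\frac{(\sqrt2\lambda)^j}{j!}\le\sum_{j>n}\big(0.4\sqrt{n/N}\big)^j\le0.4^n(n/N)^{n_0/2}\le CN^{-n_0/2}.
\]
The variables $U_z$ are independent given the shock, and $\sum_z(n_z/N)p_z=\langle\theta,\oF(\Lambda,e^0)\rangle$. Take $U:=\prod_zU_z$.
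\end{proof}

The second lemma is a form of the coefficient bound in \cite{VKVK}. We include a short proof based on the Bernstein--Durrmeyer operator.

\begin{lemma}\label{lem:binom}
Let $1\le k\le n/2$, and let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $[0,1]$. There is $b:\{0,\dots,n\}\to\R$ with $|b|\le\sqrt{n+1}\,\ee^{k(k+1)/n}$ and $\E\,b(\operatorname{Bin}(n,p))=f(p)$ for all $p\in[0,1]$.
\end{lemma}

\begin{proof}
Let $p$ be uniform on $[0,1]$ and let $X\sim\operatorname{Bin}(n,p)$, so that $X$ is uniform on $\{0,\dots,n\}$. The operator $\mathsf Bb:=\E[b(X)|p]$ has the adjoint $\mathsf B^*f=\E[f(p)|X]$, and
\[
\E[p^j|X]=\prod_{l<j}\frac{X+1+l}{n+2+l}.
\]
Thus $\mathsf B\mathsf B^*$ is self-adjoint and triangular on the polynomials of degree at most $k$. Its eigenvalues there are $\prod_{l<j}\frac{n-l}{n+2+l}$ for $j\le k$, and these are at least $\ee^{-2k(k+1)/n}$. Put $b:=\mathsf B^*(\mathsf B\mathsf B^*)^{-1}f$. Then $\mathsf Bb=f$ and
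\[
\frac1{n+1}\sum_{x=0}^nb(x)^2=\langle f,(\mathsf B\mathsf B^*)^{-1}f\rangle_{L^2[0,1]}\le\ee^{2k(k+1)/n}.\qedhere
\]
\end{proof}

\section{Proofs for the sample complexity bounds}\label{sec:proof}

We start with the lemmas used in the three proofs. Constants $c,C$ may change from line to line. The first lemma is Tur\'an's inequality \cite{Turan}, in the two forms that we need.

\begin{lemma}\label{lem:turan}
Let $g(\xi)=\sum_{l=1}^nw_l\ee^{\ii x_l\xi}$, with $x_l\in\R$ and $w_l\in\mathbb C$.
\begin{itemize}
\item[(i)] If $|g|\le\eta$ on $[-R,R]$, then $|g(\xi)|\le C_n\eta(1+|\xi|/R)^{n-1}$ for all $\xi\in\R$.
\item[(ii)] If $n\le k\le k'$ are integers and $|g|\le\eta$ on $\{0,\dots,k\}$, then $|g|\le(4\ee k'/k)^n\eta$ on $\{0,\dots,k'\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u,\xi_0\in\R$ and an integer $I\ge0$, and put $\zeta_l:=\ee^{\ii x_lu}$. Newton's interpolation formula gives
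\[
\zeta^I=\sum_{j<n}h_{I-j}(\zeta_1,\dots,\zeta_{j+1})\prod_{l\le j}(\zeta-\zeta_l)\quad\text{for }\zeta\in\{\zeta_1,\dots,\zeta_n\}.
\]
Here $h_{I-j}$ is the complete homogeneous symmetric polynomial, a sum of $\binom Ij$ monomials. The coefficients of the product have absolute sum at most $2^j$. Evaluate at $\zeta_l$, multiply by $w_l\ee^{\ii x_l\xi_0}$ and sum over $l$. This yields
\[
|g(\xi_0+Iu)|\le\Big(\sum_{j<n}2^j\binom Ij\Big)\max_{0\le j<n}|g(\xi_0+ju)|.
\]
For (i), take $u=\pm R/n$ with the sign of $\xi$, and take $\xi_0$ between $0$ and $u$. For (ii), take $u=\lfloor k/n\rfloor$ and an integer $\xi_0\in[0,u)$. Then $I\le I':=2nk'/k$, and the sum is at most $2^n(\ee I'/n)^n$.
\end{proof}

The next lemma bounds the total weight on one side of a gap. Points on the same side may be arbitrarily close.

\begin{lemma}\label{lem:cut}
Let $g$ be as in Lemma~\ref{lem:turan}\,(i), and let $I\subset\{1,\dots,n\}$. If $|x_l-x_{l'}|\ge\Delta>0$ for all $l\in I$ and $l'\notin I$, then
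\[
\Big|\sum_{l\in I}w_l\Big|\le C_n\,\eta\Big(1+\frac1{R\Delta}\Big)^{n-1}.
\]
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and put
\[
f(x):=1-\prod_{l\in I}\big(1-\chi(x-x_l/\Delta)\big).
\]
Then $f(x_l/\Delta)=\mathbf 1_{\{l\in I\}}$. The support of $f$ has measure at most $2n$, and its derivatives of order at most $n$ are bounded by $C_n$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\int|\widehat f(u)|(1+|u|)^{n-1}du\le C_n$. By Fourier inversion,
\[
\sum_{l\in I}w_l=\frac1{2\pi}\int\widehat f(u)\,g(u/\Delta)\,du.
\]
Now apply Lemma~\ref{lem:turan}\,(i).
\end{proof}

We also use Lagrange interpolation on a simplex. If $g$ is a polynomial of degree at most $J$ on the hyperplane $\{u\in\R^Z:\sum_zu_z=J\}$, then
\begin{equation}\label{eq:lagrange}
g(u)=\sum_{x\in\mathbb N_0^Z,\ \|x\|=J}g(x)\prod_{z\in Z}\binom{u_z}{x_z}.
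\end{equation}
Indeed, each product equals one at its own lattice point and zero at the others, and the number of lattice points equals the dimension of the polynomial space.

\begin{lemma}\label{lem:stencil}
Let $V$ be the space of polynomial maps $\overline Z\to\R^S$ of degree less than $\alpha$, with any norm $\|\cdot\|_V$. Let $K<\infty$ and $J:=\lceil K^2\alpha\rceil$. There are $c>0$ and a finite set $\Theta\subset[-1,1]^S$ with the following property. For every family of at most $K^2$ nonzero maps $p_j\in V$, there are $x\in\overline Z_J$ and $\theta\in\Theta$ such that
\[
|\langle\theta,p_j(x)\rangle|\ge c\|p_j\|_V\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $\Theta$ consist of the vectors $(1,t,\dots,t^{|S|-1})$ for $K^2|S|$ distinct values $t\in[0,1]$. A nonzero vector is orthogonal to fewer than $|S|$ of them. Choose a nonzero coordinate of each $p_j$. Their product is a nonzero polynomial of degree at most $J$, so by \eqref{eq:lagrange} it is nonzero at some $x\in\overline Z_J$. Some $\theta\in\Theta$ is then orthogonal to none of the vectors $p_j(x)$. Hence the continuous function $\max_{x,\theta}\min_j|\langle\theta,p_j(x)\rangle|$ is positive on the product of $K^2$ unit spheres of $V$. By compactness it has a positive minimum.
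\end{proof}

The last two lemmas serve the lower bounds. The probabilities of the shocks cannot vary with $\Lambda$. We therefore need two laws that have matching moments and also the same weights, and we obtain them as mirror images.

\begin{lemma}\label{lem:mirror}
Let $k\ge2$ and $\tau:=1/(8k)$. There is a random variable $X$ with at most $k$ values, all in $[-1,1]$, such that
\[
\E X^j=0\quad\text{for odd }j\le2k-3,\qquad\E|X+\tau|-\E|X-\tau|=\tau .
\]
Let $0\le u\le a\le1/2$. Consider the laws of the answer to one query in \eqref{eq:family} when $Y_\Lambda=uX$ and when $Y_\Lambda=-uX$. They coincide if $N\le2k-2$. In general, their relative entropy, in either order, is at most
\[
\kappa_k(a):=4\ee^{2Na^2}\frac{(Na^2)^{2k-1}}{(2k-1)!}.
\]
\end{lemma}

\begin{proof}
Let $\phi(x):=(|x+\tau|-|x-\tau|)/2$. Let $\mathcal C\subset\R^k$ be the convex hull of the curve $(x,x^3,\dots,x^{2k-3},\phi(x))$, $|x|\le1$. This set is compact and symmetric.

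Suppose that $(0,\dots,0,\tau/2)\notin\mathcal C$. Separation gives a polynomial $p$ of degree at most $2k-3$ with $|p-\phi|<\tau/2$ on $[-1,1]$. Then $|p|\le3\tau/2$ there and $p(\tau)-p(-\tau)>\tau$. So $p'>1/2$ somewhere in $[-\tau,\tau]$. But Bernstein's inequality \cite{DL} gives $|p'|\le3k\tau/\sqrt{1-\tau^2}<1/2$ on this interval, a contradiction. By Fenchel's theorem \cite{Egg}, every point in the convex hull of a connected subset of $\R^k$ is a convex combination of $k$ of its points. This gives $X$.

Identify an answer with $\omega\in\{\pm1\}^N$. The two densities with respect to the uniform law are $f_\pm(\omega)=\E\prod_i(1\pm uX\omega_i)$. We have $\E X=0$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So Jensen's inequality gives $f_\pm\ge\ee^{-Na^2}$. By Parseval's identity,
\[
\|f_+-f_-\|_{L^2}^2=4\sum_{j\text{ odd}}\binom Nju^{2j}(\E X^j)^2\le4\ee^{Na^2}\frac{(Na^2)^{2k-1}}{(2k-1)!}.
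\]
The sum vanishes if $N\le2k-2$. Finally, relative entropy is bounded by the $\chi^2$-divergence.
\end{proof}

We will take
\begin{equation}\label{eq:amp}
a:=24k\eps/\beta,\qquad t:=a\tau,\qquad\text{so that}\quad\beta\big(\E|{-aX}-t|-\E|aX-t|\big)=3\eps .
\end{equation}

\begin{lemma}\label{lem:two}
Let $\cM$ be any of the classes in Definition~\ref{def:classes}, and let $T^*=T^*(\eps,N;\cM)$.
\begin{itemize}
\item[(i)] We have $T^*\ge c\,\eps^{-2}$ for $\eps\le c$, where $c>0$ depends only on $\beta$.
\item[(ii)] Let $2\le k\le K$ be an integer for which $a\le1/16$ in \eqref{eq:amp}. Then $T^*\ge2/(9\kappa_k(a))$. If also $N\le2k-2$, then $T^*=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two constant models of the form \eqref{eq:family}. For (i), let $t=0$ and let $16Y_\circ$ be a Bernoulli variable with parameter $1/2\pm24\eps/\beta$. For (ii), let $Y_\circ=\pm aX$. By Lemma~\ref{lem:explicit}, the two $Q$-functions differ by at least $3\eps$. For a successful learner, the two laws of the data therefore have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$. Each query contributes at most $C\eps^2$ in case (i), even if the shock is revealed. In case (ii) it contributes at most $\kappa_k(a)$, and nothing if $N\le2k-2$.
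\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
Steps 1--4 prove the upper bounds. At scale $\ell$ they use a design of mesh about $\ell^{1/\alpha}$ and measure probabilities to accuracy $\eps/\ell$. Step 5 proves the lower bounds.

\smallskip\noindent\emph{Step 1: the designs.}
Take $J$ and $\Theta$ from Lemma~\ref{lem:stencil}, put $n_0:=\lceil4K\alpha\rceil$, and fix $z_*\in Z$. Let $c_0\le1/(J+|Z|)$ be a small constant, to be chosen in Step 3, and assume $N\ge n_0c_0^{-1}\eps^{-1/\alpha}$. For each scale $\ell\in\{1,\frac12,\frac14,\dots\}\cap[\eps,1]$, put
\[
h:=c_0\ell^{1/\alpha},\qquad b:=\lfloor Nh\rfloor\ge n_0 .
\]
Let $\mathcal D_\ell\subset\overline Z_N$ be the set of points such that $n_z\ge b$ for all $z$, and $b$ divides $n_z$ for $z\ne z_*$. Then $|\mathcal D_\ell|\le(2/h)^D$.

Near every $\Lambda\in\overline Z$, the set $\mathcal D_\ell$ contains a small copy of $\overline Z_J$. To see this, let $N':=N-b(J+|Z|)\ge0$ and
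\[
n^\circ_z:=b\big(\lfloor N'\Lambda(z)/b\rfloor+1\big)\quad(z\ne z_*),\qquad
n^\circ_{z_*}:=N-bJ-\sum_{z\ne z_*}n^\circ_z\ge b .
\]
The affine map $\iota(x):=(n^\circ+bJx)/N$ sends $\overline Z_J$ into $\mathcal D_\ell$. Moreover, $|N\Lambda(z)-n_z^\circ|\le b(J+|Z|)$ for $z\ne z_*$. Hence there is $x_*$ in the affine hull of $\overline Z$ with
\begin{equation}\label{eq:stencil}
\iota(x_*)=\Lambda,\qquad\|x_*\|\le C_1,\qquad\|\iota(x)-\Lambda\|\le C_1h\quad\text{for }x\in\overline Z,
\end{equation}
where $C_1$ depends only on $J$ and $|Z|$.

\smallskip\noindent\emph{Step 2: the tests.}
Put
\[
R_\ell:=\frac{\min\{1,\ell\sqrt N\}}{10\,\ell},\qquad
\eta_\ell:=\frac\eps\ell\min\{1,\ell\sqrt N\}^{2K-1}\in[\eps^{2K},1].
\]
For each $\ell$ and each $\Lambda'\in\mathcal D_\ell$, choose a configuration $\bz$ with empirical measure $\Lambda'$. For each $\theta\in\Theta$ and $\xi\in\eta_\ell\mathbb Z\cap[-R_\ell,R_\ell]$, include the test $(\bz,\ee^{-|Z|/2}U,\eta_\ell)$, with $U$ from Lemma~\ref{lem:char}. The number of tests is polynomial in $1/\eps$. So the number of queries in Framework~\ref{frame} is at most
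\[
C\log(1/\eps)\sum_\ell\ell^{-D/\alpha}\,\frac{\ell^2}{\eps^2}\Big(1+(N\ell^2)^{-(2K-1)}\Big).
\]
The first term in the bracket contributes at most $C(\eps^{-2}+\eps^{-D/\alpha})$ to the sum, with an extra factor $\log(1/\eps)$ only if $D=2\alpha$. The second gives a geometric series dominated by the smallest scale, and contributes at most $C\eps^{-D/\alpha}\varrho^{2K-1}$. This is the number of queries claimed in (ii) and (iii).

Let $\M,\M'\in\cM_K^\alpha$ agree on these tests. List the maps $\oF(\cdot,e^0)$ of both models as $f_1,\dots,f_n$, where $n\le2K$. Let $w_l$ be the probability of the corresponding shock, with a plus sign for $\M$ and a minus sign for $\M'$. Thus
\[
G_\Lambda-G'_\Lambda=\sum_lw_l\delta_{f_l(\Lambda)},
\]
with weights that do not depend on $\Lambda$. We have $N^{-n_0/2}\le\eps^{2K}\le\eta_\ell$, and the sum below is $2$-Lipschitz in $\xi$. Agreement and Lemma~\ref{lem:char} therefore give
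\begin{equation}\label{eq:fourier}
\Big|\sum_lw_l\ee^{\ii\xi\langle\theta,f_l(\Lambda')\rangle}\Big|\le C\eta_\ell
\quad\text{for }\Lambda'\in\mathcal D_\ell,\ \theta\in\Theta,\ |\xi|\le R_\ell .
\end{equation}

\smallskip\noindent\emph{Step 3: moving a gap to a design point.}
Let $\Lambda\in\overline Z$ be arbitrary, let $\ell$ be one of the scales, and let $I$ be a nonempty proper subset of $\{1,\dots,n\}$. We claim that
\begin{equation}\label{eq:claim}
\min_{l\in I,\,l'\notin I}\|f_l(\Lambda)-f_{l'}(\Lambda)\|\ge\ell
\quad\Longrightarrow\quad\Big|\sum_{l\in I}w_l\Big|\le C\,\frac\eps\ell .
\end{equation}
Let $p_l$ be the polynomial that approximates $f_l$ at $\Lambda$ in Definition~\ref{def:classes}\,(ii), so that $p_l(\Lambda)=f_l(\Lambda)$. There are at most $K^2$ maps $(p_l-p_{l'})\circ\iota\in V$ with $l\in I$ and $l'\notin I$. The value of each at $x_*$ has norm at least $\ell$. Since $\|x_*\|\le C_1$, each has $V$-norm at least $c\ell$. Lemma~\ref{lem:stencil} gives $\Lambda'=\iota(x)\in\mathcal D_\ell$ and $\theta\in\Theta$ such that
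\[
|\langle\theta,p_l(\Lambda')-p_{l'}(\Lambda')\rangle|\ge c_1\ell\quad\text{for all }l\in I,\ l'\notin I,
\]
where $c_1>0$ does not depend on $c_0$. By \eqref{eq:stencil}, $\|f_l(\Lambda')-p_l(\Lambda')\|\le B(C_1c_0)^\alpha\ell$ for all $l$. Choose $c_0$ so that this is at most $c_1\ell/4$. The numbers $\langle\theta,f_l(\Lambda')\rangle$ then satisfy the hypothesis of Lemma~\ref{lem:cut} with $\Delta=c_1\ell/2$. With \eqref{eq:fourier} we obtain
\[
\Big|\sum_{l\in I}w_l\Big|\le C\eta_\ell\min\{1,\ell\sqrt N\}^{-(2K-1)}=C\eps/\ell .
\]

\smallskip\noindent\emph{Step 4: the Wasserstein bound.}
Let $v:\overline S\to\R$ be $1$-Lipschitz. Order the labels so that $t_l:=v(f_l(\Lambda))$ is nondecreasing. Since $\sum_lw_l=0$,
\[
\int v\,d(G_\Lambda-G'_\Lambda)=\sum_{j=1}^{n-1}(t_{j+1}-t_j)\sum_{l>j}w_l .
\]
Each inner sum has absolute value at most one, so a gap $t_{j+1}-t_j<2\eps$ contributes at most $2\eps$. Any other gap lies in $[\ell,2\ell]$ for one of the scales $\ell$. Because $v$ is $1$-Lipschitz, \eqref{eq:claim} then applies to $I=\{l>j\}$, and the gap contributes at most $C\eps$. Kantorovich duality gives $\dist(\M,\M')\le C\eps$. Lemma~\ref{lem:stab} completes the proof of the upper bounds.

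\smallskip\noindent\emph{Step 5: the lower bounds.}
Take $k=K$, and take $X$, $a$ and $t$ from Lemma~\ref{lem:mirror} and \eqref{eq:amp}. Fix a smooth function $\psi:\R^Z\to[0,1]$ supported in the unit ball, with $\psi(0)=1$. Let $h:=(C_2a)^{1/\alpha}$. For small $\eps$, the set $O$ contains $M\ge c\,\eps^{-D/\alpha}$ disjoint balls of $\overline Z$ with radius $h$ and centres $\Lambda_1,\dots,\Lambda_M$. For $\sigma\in\{\pm1\}^M$, use \eqref{eq:family} with
\[
Y_\Lambda:=aX\sum_{j=1}^M\sigma_j\,\psi\Big(\frac{\Lambda-\Lambda_j}h\Big).
\]
Its Lipschitz constant and its H\"older constant of order $\alpha$ are at most $Cah^{-\alpha}=C/C_2$. So all these models lie in $\cM_K^\alpha$ if $C_2$ is large. By Lemma~\ref{lem:explicit} with $Y_\circ=0$, the value $Q^*(\Lambda_j)$ depends only on $\sigma_j$, and its two possible values differ by $3\eps$. A successful learner with $T$ queries thus yields an estimate $\widehat\sigma$ with $\mathbb P_\sigma(\widehat\sigma=\sigma)\ge2/3$ for every $\sigma$.

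If $N\le c\,\eps^{-1/\alpha}$ with $c$ small, then $|\overline Z_N|\le(N+1)^D<M$. Some ball then contains no empirical measure, and its sign has no effect on the data. This proves (i).

For any $N$ we must have $T\ge M$. Otherwise, for uniformly random $\sigma$, some sign is still uniform given the data, and the probability of success is at most $1/2$.

Now let $N\le\eps^{-2}$, so that $\kappa_K(a)\le C\varrho^{-(2K-1)}$. Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed, and let $T_j$ count the queries in the $j$th ball. The chain rule and the data processing inequality give
\[
\kappa_K(a)\,\E_\sigma T_j\ge\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})
\ge\frac23\log\frac1{\mathbb P_{\sigma^j}(\widehat\sigma=\sigma)}-\log2 .
\]
The average of $\mathbb P_{\sigma^j}(\widehat\sigma=\sigma)$ over $\sigma$ and $j$ equals that of $\mathbb P_\sigma(\widehat\sigma=\sigma^j)$, which is at most $1/M$. Averaging and using Jensen's inequality, we get $\kappa_K(a)T/M\ge\frac23\log M-\log2$. Hence
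\[
T\ge c\,\eps^{-D/\alpha}\varrho^{2K-1}\log(1/\eps).
\]
Together with $T\ge M$ and Lemma~\ref{lem:two}\,(i), this proves the lower bounds in (ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
The lower bound is Lemma~\ref{lem:two}\,(ii) with $k=K$.

For the upper bound, take as tests all configurations and all functions $U:S^N\to\{\pm1\}$, with a common tolerance $\eta$. Let $\M,\M'\in\cM_{K,d}^{\rm pol}$ agree on them. Their $N$-agent transition laws are then within $\eta$ in $\ell_1$ at every configuration. We show that
\begin{equation}\label{eq:inverse}
\dist(\M,\M')\le C|S|\,\eta^{1/(2K-1)},
\end{equation}
with $C$ depending only on $K$ and $N$.

Fix $\theta\in[-1,1]^S$, $n\le2K-1$ and $z_1,\dots,z_n\in Z$. Let $g(\Lambda)$ be the difference between the values of
\[
\int\prod_{j=1}^n\langle\theta,P(\cdot|z_j,\Lambda,e^0)\rangle\,\widehat p(de^0)
\]
in the two models. It is a polynomial of degree at most $dn\le N-n$. Place the first $n$ agents at $z_1,\dots,z_n$, and let $x\in\mathbb N_0^Z$ give the positions of the other $N-n$. The displayed integral is then the mean of $\prod_{j\le n}\theta(s^j)$. Therefore
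\[
\Big|g\Big(\frac{x+\sum_j\delta_{z_j}}N\Big)\Big|\le\eta\quad\text{whenever }\|x\|=N-n .
\]
For arbitrary $\Lambda\in\overline Z$, apply \eqref{eq:lagrange} with $J=N-n$ at the point $u=N\Lambda-\sum_j\delta_{z_j}$, which has $\|u\|\le2N$. The sum $\sum_x\prod_z|\binom{u_z}{x_z}|$ is at most the coefficient of $t^J$ in $(1-t)^{-\|u\|}$. Evaluating at $t=1/2$ bounds this coefficient by $2^{J+\|u\|}\le8^N$. Thus $|g(\Lambda)|\le8^N\eta$.

Now average over $z_1,\dots,z_n$ with the weights $\prod_j\Lambda(z_j)$. It follows that the first $2K-1$ moments of $\langle\theta,\cdot\rangle$ under $G_\Lambda$ and under $G'_\Lambda$ differ by at most $8^N\eta$. We use \cite[Proposition~1]{WY}: if two laws on $[-1,1]$ have at most $K$ atoms each, and their first $2K-1$ moments differ by at most $\delta$, then their $W_1$-distance is at most $CK\delta^{1/(2K-1)}$. So the two projected laws are within $C\eta^{1/(2K-1)}$ in $W_1$, for every $\theta$.

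For $\theta$ uniform on $[-1,1]^S$ and $u\in\R^S$, we have $\mathbb P(|\langle\theta,u\rangle|<t\|u\|_\infty)\le t$. Hence some $\theta$ satisfies $|\langle\theta,u\rangle|\ge\|u\|/(2K^2|S|)$ for all differences $u$ between an atom of $G_\Lambda$ and an atom of $G'_\Lambda$. Lifting an optimal coupling of the projected laws to the atoms proves \eqref{eq:inverse}.

Finally, take $\eta=(\eps/(C|S|))^{2K-1}$. There are $|Z|^N$ configurations, and $\log(24|\cU|)\le C|Z|^N$. The number of queries is at most $C|Z|^{2N}(|S|/\eps)^{4K-2}$. Since $4K-2\le2N$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
No constant in this proof depends on $K$.

\smallskip\noindent\emph{Step 1: the lower bounds.}
For (i), apply Lemma~\ref{lem:two}\,(ii) with $k=\lceil N/2\rceil+1\le K$. The condition $a\le1/16$ holds when $N\le c/\eps$.

For (ii), let $N\ge1/\eps$, and put $C_3:=20(24/\beta)^2$ and $k:=\min\{K,\lfloor\varrho/C_3\rfloor\}$. If $k\le1$, then $\varrho<2C_3$ and Lemma~\ref{lem:two}\,(i) suffices. If $k\ge2$, then \eqref{eq:amp} gives $a\le1/16$ and
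\[
Na^2=\frac k{20}\cdot\frac{C_3k}\varrho\le\frac k{20},\qquad
\kappa_k(a)\le4\ee^{k/10}\Big(\frac{\ee C_3k}{20\varrho}\Big)^{2k-1}\le4\Big(\frac{C_3k}{6\varrho}\Big)^k .
\]
So $\log T^*\ge k\log(6\varrho/(C_3k))-C$. The first term is at least $cK\log(1+\varrho/K)$. If $k=K$, this holds because $\varrho/K\ge C_3$. If $k<K$, it holds because $k\ge\varrho/(2C_3)$. Combining this with Lemma~\ref{lem:two}\,(i) gives $\log T^*\ge c\,\Gamma$.

\smallskip\noindent\emph{Step 2: the tests.}
Assume $N\eps\ge4|Z|$. Choose a $2\eps$-net of $\overline Z$ inside $\overline Z_N$ with at most $C\eps^{-D}$ points. Fix a point $\Lambda$ of the net. For $\nu=(z,s)\in Z\times S$, write
\[
p_\nu:=P(s|z,\Lambda,e^0)=\frac{1+\cos\vartheta_\nu}2,\qquad
k'_\nu:=\Big\lfloor\frac{n_z}{N\eps}\Big\rfloor\le\frac1\eps,\qquad
k_\nu:=\min\big\{k'_\nu,\lceil\sqrt{Kn_z}\,\rceil\big\},
\]
with $k_\nu:=k'_\nu$ if $K=\infty$.

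For each $\nu$ with $k_\nu\ge1$, reserve $n_\nu:=\min\{\lfloor n_z/|S|\rfloor,2k_\nu^2\}$ of the agents at $z$, using disjoint groups. Given the shock, the numbers of agents in these groups that move to the respective states $s$ are independent, with laws $\operatorname{Bin}(n_\nu,p_\nu)$. Since $n_z\ge4|S|k_\nu$ and $k_\nu^2/n_z\le\min\{\varrho,4K\}$, we have
\[
2k_\nu\le n_\nu\le2\eps^{-2},\qquad\frac{k_\nu(k_\nu+1)}{n_\nu}\le1+16|S|\min\{\varrho,K\}\le C\,\Gamma .
\]
The function $\cos(j\vartheta_\nu)$ is a polynomial of degree $j$ in $p_\nu$. By Lemma~\ref{lem:binom}, each product $\prod_\nu\cos(j_\nu\vartheta_\nu)$ with $0\le j_\nu\le k_\nu$ is therefore the conditional mean of a statistic bounded by $\ee^{C\Gamma}$. Divide these statistics by this bound and use them as tests, at every point of the net, with tolerance $\eta:=\ee^{-C_4\Gamma}$. For any fixed $C_4$, the logarithm of the number of queries is $O(\Gamma)$.

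\smallskip\noindent\emph{Step 3: extrapolation.}
Let $\M,\M'\in\cM_K$ agree on these tests. Let $g(\mathbf j)$ be the difference between the two expectations of $\prod_\nu\cos(j_\nu\vartheta_\nu)$. Then $|g(\mathbf j)|\le\ee^{C\Gamma}\eta$ when $j_\nu\le k_\nu$ for all $\nu$.

Suppose that $k_\nu<k'_\nu$. Then $\sqrt{Kn_z}<n_z/(N\eps)$. This implies
\[
K<\varrho,\qquad k_\nu\ge N\eps K\ge4K,\qquad k'_\nu/k_\nu\le\sqrt{\varrho/K}.
\]
As a function of $j_\nu$, $g$ is an exponential sum with at most $4K$ terms. Lemma~\ref{lem:turan}\,(ii) extends the bound to $j_\nu\le k'_\nu$, at the cost of a factor $(4\ee\sqrt{\varrho/K})^{4K}\le\ee^{C\Gamma}$. Treating the coordinates one after another, we get
\begin{equation}\label{eq:cheb}
|g(\mathbf j)|\le\ee^{C\Gamma}\eta\quad\text{whenever }0\le j_\nu\le k'_\nu\text{ for all }\nu,
\end{equation}
with $C$ independent of $C_4$.

\smallskip\noindent\emph{Step 4: approximation.}
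Let $v$ be $1$-Lipschitz on $\overline S$. After subtracting a constant, extend it to a $1$-Lipschitz function on $\R^S$ with $|v|\le1$. The function $f(p):=v\big((\sum_z\Lambda(z)p_{(z,s)})_{s\in S}\big)$ on $[0,1]^{Z\times S}$ is $(n_z/N)$-Lipschitz in $p_{(z,s)}$.

By Jackson's theorem \cite{DL}, for each $k\ge0$ there is a positive linear operator from $C[0,1]$ to the polynomials of degree at most $k$ that preserves constants and has error at most $C/(k+1)$ on $1$-Lipschitz functions. Apply it with $k=k'_\nu$ in each coordinate. We obtain a polynomial that is bounded by one on the cube and differs from $f$ by at most
\[
C\sum_{\nu=(z,s)}\frac{n_z}{N(k'_\nu+1)}\le C\eps .
\]
Its expansion in the products $\prod_\nu\cos(j_\nu\vartheta_\nu)$ has at most $(2/\eps)^{|Z||S|}$ terms, with coefficients bounded by $2^{|Z||S|}$. So \eqref{eq:cheb} gives $W_1(G_\Lambda,G'_\Lambda)\le C\eps+\ee^{C\Gamma}\eta$. This is at most $C\eps$ if $C_4$ is large. Both lifted maps are $L$-Lipschitz, so the bound extends from the net to $\overline Z$. Lemma~\ref{lem:stab} finishes the proof. \qed

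\subsection{Proof of Corollary~\ref{cor:ext}}
(i) Let $T:=\sum_\bz T_\bz$. At each of the $T$ queries, choose $\bz$ independently with probability $T_\bz/T$. For a test $(\bz,U,\eta)$, add up the values of $U$ over the queries equal to $\bz$ and divide by $T_\bz$. The mean of this estimate is $\E^\M_\bz U$, where $\M$ is the model with the empirical law $\widehat p$. Its $T$ summands are independent and bounded by $1/T_\bz$, and their total variance is at most $1/T_\bz$. By Bernstein's inequality for sums, the error exceeds $\eta/2$ with probability at most $4\exp(-T_\bz\eta^2/20)$. The rest of each proof is unchanged.

(ii) In Framework~\ref{frame}, fit only models with the known $(E^0,\widehat p)$. Fix $\Lambda$ and $e^0$, and let $f=\oF(\Lambda,\cdot)$ and $f'=\oF{}'(\Lambda,\cdot)$ belong to the true and the fitted model. For $0\le u<\|f(e^0)-f'(e^0)\|$, consider the sets
\[
\{e\in E^0:\|f(e)-f(e^0)\|\le u\}\quad\text{and}\quad\{e\in E^0:\|f'(e)-f(e^0)\|\le u\}.
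\]
Only the first contains $e^0$, so their probabilities differ by at least $\gamma$. These probabilities are the distribution functions of the $1$-Lipschitz map $\|\cdot-f(e^0)\|$ under $G_\Lambda$ and $G'_\Lambda$. Integrating over $u$ gives
\[
\gamma\,\|f(e^0)-f'(e^0)\|\le W_1(G_\Lambda,G'_\Lambda).
\]
The Bellman operator of \cite{LNP26} is a $\beta$-contraction that preserves $L^*$-Lipschitz functions. On such functions, the operators of the two models differ by at most $\beta L^*\dist(\M,\M')/\gamma$. So Lemma~\ref{lem:stab} holds for its fixed point, with the extra factor $1/\gamma$.

(iii) Let all agents choose independent uniform actions. After the first step, each configuration occurs with conditional probability at least $(p_0/|A|)^N$ at every time. By Markov's inequality, a trajectory of length $C\sum_\bz T_\bz$ contains $T_\bz$ visits to every $\bz$ with probability at least $5/6$. By the strong Markov property, the answers at successive visits to $\bz$ are independent and have the law of a query at $\bz$. The total probability of failure is at most $1/3$. \qed

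\end{document}
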